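# Multidimensional bin-packing with lookahead: A threshold in the average wasted space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a power of $\log n$, the least average wasted space for packing $n$ uniformly random $d$-dimensional boxes with a lookahead of $k$ items, for fixed $d\ge3$ and every $k$. If $n$ is known in advance, lookahead begins to improve the exponent of the waste at $k=n^{3/4}$, in every such dimension.

Keywords: Average-case analysis, bin-packing, lookahead, lower bounds, on-line algorithms.

## 1 Introduction

In $d$-dimensional box-packing, boxes with sides at most 1 are placed, without rotation or overlap, in as few unit cubes as possible. We study the average case, where all sides are independent and uniform on $(0,1]$. An algorithm is judged by its expected wasted space, the empty volume in the bins it uses.

An on-line algorithm commits each item before it sees the next. The problem is *closed-end* if the number of items is announced and *open-end* if it is not [13].

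Chang, Wang and Kankanhalli [2] gave an on-line algorithm, `HashPacking`, with expected waste $O(n^{(d+1)/(d+2)})$ in both settings. Off-line, Karp, Luby and Marchetti-Spaccamela [9] obtained $O(\sqrt n\log n)$ for $d=2$ and $O(n^{(d-1)/d})$ for $d\ge3$. For the related problem of matching two kinds of random points, Kanoria [7] showed that ignorance of future arrivals costs no polynomial factor. Lookahead has been studied for one-dimensional bin-packing in the worst case [5]. We know of no average-case analysis of it in several dimensions.

We ask how far ahead an algorithm must see before this helps, and how much it then gains. Let $d\ge3$, $q=2^d$ and $c=d(3q-2)/4$. We show that with a lookahead of $k\le n$ items the least expected waste is, up to a power of $\log n$,

$$\min\Big\{n^{\frac{d-1}d},\ n\,(nk^{q-2})^{-\frac1c}\Big\}\qquad\text{(closed-end)},$$

$$\min\Big\{n^{\frac d{d+1}},\ (n^ck^{2-q})^{\frac1{c+1}},\ n\,k^{-\frac{q-1}c}\Big\}\qquad\text{(open-end)}.$$

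For $d=3$, the closed-end waste stays at $n^{2/3}$ until $k=n^{3/4}$ and is $n^{31/33}k^{-4/11}$ from there on. In every dimension $d\ge3$, a lookahead of $n^{0.76}$ items beats the off-line bound of [9] by a power of $n$. We do not restrict running time.

Our algorithm, `SkewPacking`, takes from [2] the types, the buckets and the idea of relaxing the tolerance in rounds. Its hash function depends on the type, and it completes a bin with $q-1$ items at once.

## 2 Definition

An item is a box $x=(x^1,\dots,x^d)$, and $x\le y$ means that $x^j\le y^j$ for all $j$. For $n$ uniform items, the expected waste is the expected number of bins minus $n/q$.

An algorithm has *lookahead* $k$ if it packs item $i$ having seen the list only up to position $i+k-1$. Thus $k=1$ is on-line packing. In the open-end model the length of the list is uniform on $\{1,\dots,n\}$, and its end is learned only when it comes into view. Algorithms may be randomized. Put

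$$\epsilon(n,k)=\min\{n^{-1/d},\,(nk^{q-2})^{-1/c}\}.$$

The two terms agree at $k=n^{3/4}$. Constants depend only on $d$, and $n$ is large. *With high probability* (w.h.p.) means with probability $1-O(n^{-b})$ for every fixed $b$.

Let $V=\{0,1\}^d$ be the corners of the bin and $E$ its $dq/2$ edges. A *square* is a two-dimensional face. For $J\subseteq V$, let $\mathrm{in}(J)$ count the *inner* edges, which have both ends in $J$. Let $\partial J=d|J|-2\,\mathrm{in}(J)$ count the edges leaving $J$. The cube graph is $d$-connected, so

$$\partial J\ge d,\qquad \mathrm{in}(J)\le\tfrac d2(|J|-1)\qquad(\emptyset\ne J\ne V).\tag1$$

A vector of *cuts* $t\in[0,1]^E$ defines a box $x_v(t)$ in each corner $v$. If $e$ is the edge at $v$ in direction $j$, the $j$-th side of this box is $t_e$ when $v^j=0$ and $1-t_e$ when $v^j=1$.

An *$r$-cell* is a dyadic subcube of $[0,1]^d$ of side $r$. An *up-set* is a set closed under increasing coordinates. The $r$-cells lie on at most $dr^{1-d}$ diagonals, and an up-set splits at most one cell on each. This gives two facts.

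* **(A)** The $r_0$-cells inside an up-set miss at most $dr_0$ of its volume. Their union can be partitioned into cells, with $O(r^{1-d})$ of each side $r\ge r_0$.
* **(B)** A nondecreasing function with values in $[0,1]$ differs from its averages over $r$-cells by at most $dr$ in $L^1$.

## 3 Packing without lookahead

We first show how to follow an off-line plan on-line. Planning with stand-in items is due to Rhee and Talagrand [12], and the replacement rule comes from Gupta, Guruganesh, Peng and Wajc [6].

**Lemma 1** *Let $d\ge2$. Suppose that an algorithm draws $s$ independent uniform boxes, called phantoms, and reserves disjoint places for them in bins. Then the next $s$ items can be packed on-line into these places and an expected $O(s^{1-1/d}\log^2 (2s))$ further bins.*

**Proof**

Suppose that $i$ phantoms are unused. Let $b_i$ be the supremum, over up-sets $U$, of $\mathrm{vol}(U)$ minus the fraction of these phantoms in $U$. By the max-flow min-cut theorem, a uniform item $x$ can be coupled with a uniformly chosen unused phantom $y$ so that $x\le y$ except with probability $b_i$.

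When $x$ arrives, draw $y$ from its conditional law. Put $x$ in the place of $y$ if it fits, and in a new bin otherwise. In both cases mark $y$ as used. Since $y$ is uniform given the past, the unused phantoms remain independent uniform boxes.

Apply (A) with $1\le ir_0^d<2^d$. By Bernstein's inequality, the largest difference between the volume of an $r$-cell and its fraction of the phantoms has mean $O(\sqrt{r^d/i}\,\log(2i))$. Hence

$$\mathbb E b_i\le dr_0+\sum_{r\ge r_0}O\big(r^{1-d/2}i^{-1/2}\log (2i)\big)=O(i^{-1/d}\log^2(2i)).$$

Sum over $i$. □

Packing $n$ phantoms by [9] therefore gives closed-end waste

$$O(n^{1-1/d}\log^2n)\qquad(d\ge2).\tag2$$

## 4 Packing with lookahead

Let $d\ge3$, $n^{3/4}\le k\le n$ and $\epsilon=\epsilon(n,k)$. Then $nk^{q-2}\epsilon^c=1$ and $k\epsilon^{3d/4}\ge1$. Put $\Lambda=(\log n)^{10^5q^4}$. Let $\delta$ and $w$ be the least powers of two such that

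$$\delta^2\ge\Lambda\epsilon,\qquad Ww^{d-1}\ge\log^2n,\qquad\text{where } W=n\delta^2 .$$

We aim at waste $O(W\log^2n)$. By (2) we may assume $\delta^2\le n^{-1/d}$, and then $w=2^K\delta^2$ for an integer $K\ge0$.

Since $k\le n$, we have $\delta^2\ge n^{-\beta}$ with $\beta=(q-1)/c$. Moreover $\beta<2d/(d^2+2d-1)$. For $d=3$ this reads $14/33<3/7$, and for $d\ge4$ it follows from $\beta<4/(3d)$. Comparing exponents gives a constant $\eta>0$ with

$$w\le\delta,\qquad W\ge\sqrt n,\qquad n\delta^{d+1}\ge n^\eta,\qquad \sqrt{nw\delta^{d-1}}\le n^{1-\eta}\delta^{d+1}.\tag3$$

Let $A$ be the skew-symmetric matrix with $A_{ij}=2^{i+j}$ for $i<j$, and let $a=\max_{v\in V}\|Av\|_\infty$. A *bucket of scale $r$* is a vector $z\in\mathbb Z^d$ with $a\le z^j<1/r-a$ for all $j$. To an edge $e$ in direction $j$, with an end $v$, it assigns the interval

$$I_e=r\big(z^j+(Av)^j+[0,1]\big).$$

Both ends give the same interval, since $A_{jj}=0$.

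**Lemma 2** *If $t_e\in I_e$ for all $e$, the $q$ boxes $x_v(t)$ have disjoint interiors.*

**Proof**

Adjacent corners are separated by their common cut. For other distinct $u,v$, the vector $y=v-u$ has at least two nonzero entries. Every $(Ay)^j$ is then a nonempty signed sum of distinct powers of two, so it is nonzero.

As $\sum_jy^j(Ay)^j=0$, some term is at least 1. Exchanging $u$ and $v$ if necessary, we have $u^j=0$, $v^j=1$ and $(Av)^j\ge(Au)^j+1$. So in direction $j$ the box at $u$ ends no later than the box at $v$ begins. □

As $t$ ranges over $\prod I_e$, the box $x_v(t)$ ranges over an $r$-cell $C_v(z)$. A box of *type* $v$ is *hashed* to the bucket $z$ whose cell $C_v(z)$ contains it. If there is none, it is a *boundary* box.

For $2ar<1$, the boundary boxes of type $v$ are those with $x^j\in\Omega_j(v)$ for some $j$. Here $\Omega_j(v)$ is a subset of $[0,2ar]\cup[1-2ar,1]$ of length $2ar$, and changing $v^j$ reflects it about $1/2$. The algorithm uses the scale $r=\delta$.

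To *label* an item with *margin* $\rho$, add $\rho$ to every side modulo 1. If a side wraps around, the item gets its own bin and the label continues as a placeholder. Labels are independent and uniform. We pack the labels, and may shrink each by its margin.

Let $\kappa$ be a large constant and $T=\lceil2qn/k\rceil$. Put $s_i=2^{-i}s_0$, where $s_0+q(s_0-s_K)+\kappa s_K=n$. Below, "$p$ items" means a Poisson number with mean $p$. If the input runs out we invent random items, and any items left at the end get one bin each. This costs $O(\sqrt n)$ bins on average.

`SkewPacking` proceeds in three steps. Boundary labels in steps 1 and 2 are set apart and treated in Lemma 7.

1. Label $s_0$ items with margin $\delta^2$ and give them independent uniform types. Put each alone in a bin, in the corner named by its type. These labels form the initial *stock*.
2. In round $i=0,\dots,K-1$, cut every $I_e$ into *slabs* of width $2^i\delta^2$, and do the following $T$ times. Look at a *batch* of $qs_i/(2T)$ items, label them with margin $2^i\delta^2$, and give them random types. Choose disjoint groups, defined below, as in Lemma 3. Pack each group in the bin of its stock label, which leaves the stock. The other labels of the batch join the stock as in step 1.
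3. Draw $\kappa s_K$ phantoms and label them with margin $w$. Reserve places for them by Lemma 4, and fill these places by Lemma 1.

A *group* consists of one stock label and $q-1$ labels of the batch, all in one bucket and one of each type. For every edge $e=uv$, the cuts $t_e$ given by its labels of types $u$ and $v$ must lie in the same slab.

A group fits in a bin by Lemma 2: take the exact cuts of the stock label, take the other cuts anywhere in the common slabs, and use the margins. W.h.p. every batch has at most $k$ items, so it is seen in full before it is packed.

We use two published results.

* Kim and Vu [10]. Let $Y$ be a multilinear polynomial of degree at most $q$, with nonnegative coefficients, in $n^{O(1)}$ independent 0/1 variables. Let $Y'$ be the largest expectation of a partial derivative of positive order. Then w.h.p. $|Y-\mathbb EY|=O\big(\sqrt{Y'\max(\mathbb EY,Y')}\,\log^{2q}n\big)$.
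* Ehard, Glock and Joos [3, Theorem 1.2]. Let $\zeta=1/(100q^2)$ and let $\Delta$ be large. Consider a $q$-uniform hypergraph with degrees at most $\Delta$, codegrees at most $\Delta^{1/2}$, and at most $\exp(\Delta^{\zeta^2})$ edges. Given at most that many edge sets $F$, each of size at least $\Delta^{3/2}$, some matching has $(1\pm\Delta^{-\zeta})|F|/\Delta$ edges in every $F$.

**Lemma 3** *Let $Q=s_0\delta^{d+1}/q$. W.h.p. the groups can be chosen so that, after step 2, every slab of width $w$ holds at most $2Q$ stock labels of each type.*

**Proof**

Fix a bucket and a batch of round $i$. Each edge has $M=2^{-i}/\delta$ slabs, and the batch has on average $P=s_i\delta^d/(2T)$ labels of each type. Define a nominal stock size $N$, which starts at $s_0\delta^d/q$ and falls by $P/q$ with each batch. Then $Q/2\le N/M\le Q$ and $P\le N/2$. Put $D=NP^{q-2}M^{-|E|}$. Since $d(q-1)+|E|=2c$ and $|E|\ge q-1$, the choice of $\delta$ gives

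$$P\ge2^{i/2}\Lambda^2M^{d/2},\qquad D\ge\Lambda^2.\tag4$$

Write the number of stock labels of type $v$ in a slab $\sigma$ of an edge $e\ni v$ as $(1+\chi_{v,e}(\sigma))N/M$. The mean $\bar\chi_v$ over $\sigma$ does not depend on $e$. Put $\xi=\log^{-2}n$. Initially all the $\chi$ are $O(\xi)$ w.h.p. Assume inductively that $|\chi|\le q^{-3}$.

For $e=uv$, earlier groups have removed equally many labels of types $u$ and $v$ from $\sigma$. So the two stocks differ only by Poisson fluctuations, and by (3), w.h.p.

$$\chi_{u,e}(\sigma)=\chi_{v,e}(\sigma)+O(\xi).\tag5$$

It follows that all the $\bar\chi_v$ agree to within $O(\xi)$. Also, w.h.p. any $l$ slabs on distinct edges at $v$ share $O(2^iNM^{-l}+\log^2n)$ stock labels, because this holds for all the labels read so far. We condition on the past and count groups.

Given compatible labels at a set $J$ of corners that includes the stock corner, the expected number of completions to a group is

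$$P^{q-|J|}M^{\mathrm{in}(J)-|E|}=\frac{DM^{\mathrm{in}(J)}}{NP^{|J|-2}}.\tag6$$

We claim that fixing labels at any set $J$ of two or more corners leaves $O(D\Lambda^{-2}\log^2n)$ completions on average. If $J$ includes the stock corner, (6) is at most $D/\Lambda^2$ by (1) and (4); for $J=V$ it equals 1. Otherwise, let the stock corner $v$ have $l$ neighbours in $J$, and sum (6) for $J\cup\{v\}$ over the possible stock labels.

* If $|J|=2$, there are $O(N)$ of these when $l=0$ and $O(N/M)$ when $l\ge1$. The cube has no triangles, so the sum is $O(DM/P)$.
* If $|J|\ge3$, the sum is $O\big(2^iD(M^{d/2}/P)^{|J|-1}+D\Lambda^{-2}\log^2n\big)$.

The claim follows from (4).

By (6), a stock label lies in $DP/N$ groups on average, and a label of the batch in at most $(q-1)(1+q^{-3})D$. The expected number of groups using the slab $\sigma$ of $e=uv$ is

$$\frac{DP}M\Big(q+\chi_{u,e}(\sigma)+\chi_{v,e}(\sigma)+\sum_{v'\ne u,v}\bar\chi_{v'}\Big).\tag7$$

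Divide the products of slabs into polynomially many pieces, so small that two labels share a piece with probability $O(n^{-b})$. The occupancy indicators are independent, and we apply the Kim–Vu bound to them, for every possible position of the fixed labels. W.h.p. all degrees are within $o(D)$ of their means, all codegrees are at most $D/\Lambda$, and (7) is accurate to a factor $1+O(\xi)$. For the last count we use $Y'=O(D)$ and $P/M\ge\Lambda^2$.

Keep each group independently with probability $\Lambda/D$. By Chernoff's bound, w.h.p. the degrees are now at most $\Delta=q^2\Lambda/(q+1)$, the codegrees are at most $\log^2n$, and the slab counts keep their accuracy. Apply [3] with one set $F$ for each slab. We obtain disjoint groups whose number in each slab is (7) times $(1+O(\xi))(q+1)/(q^2D)$.

The batch brings $(1+O(\xi))P/M$ labels of type $v$ to $\sigma$. Dropping subscripts and using (5), the new values $N'=N-P/q$ and $\chi'$ satisfy

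$$N'\chi'=N\chi-\frac{q+1}{q^2}P\big(2\chi+(q-2)\bar\chi\big)+O(\xi P).$$

Apart from an error $O(\xi P/N)$, this multiplies $\bar\chi$ and $\chi-\bar\chi$ by

$$\frac{N-(q+1)P/q}{N'}\qquad\text{and}\qquad\frac{N-2(q+1)P/q^2}{N'}$$

respectively. Both factors lie in $[0,1]$. Merging slabs between rounds only averages $\chi$. The sum of $P/N$ over all batches is $O(\log n)$, so $\chi=O(1/\log n)$ throughout. This closes the induction. □

We turn to step 3. Let $R$ be the final stock, coloured red, and $Z$ the phantom labels, coloured blue. A red $w$-cell stands for its largest box, and a blue one for its smallest. A *configuration* is a multiset of at most $q$ coloured $w$-cells, at most one of them red, whose boxes fit in a bin with the red box in a corner. Let LP be the least fractional number of configurations covering the cells of $R$ and $Z$, with multiplicity. We round by discrepancy, as in [4].

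**Lemma 4** *The phantoms can be placed, without moving the stock, so that stock and phantom labels together use $\mathrm{LP}+O(W)$ bins.*

**Proof**

Take an optimal fractional solution that covers every cell exactly. Form a matrix with a column for each configuration. For each colour and each cell of side at least $w$, a row counts the members of that colour in that cell. Add a row of ones. All column sums are $O(\log n)$.

By the Beck–Fiala theorem [1, 8], each variable can be rounded up or down so that no row changes by more than the largest column sum. This gives $\mathrm{LP}+O(\log n)$ configurations.

A label may take any place of its colour whose cell is at least its own. By Hall's theorem, the number of labels of one colour left without a place is the largest excess of labels over places in an up-set. By (A), this is $O(w^{1-d}\log n)=O(W)$. These labels get, or keep, bins of their own. A configuration that receives a red label is reflected to agree with that label's bin. □

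Take an optimal dual solution, with weights $g'$ on red cells and $g$ on blue cells. The weights lie in $[0,1]$ and sum to at most 1 on each configuration. Configurations are closed under shrinking, so we may take $g$ nondecreasing. Regard $g$ and $g'$ as step functions, and put

$$\psi=g-1/q,\qquad\theta=-\int\psi .$$

For a bucket $z$ of scale $r\ge\delta$, put $H_z(t)=-\sum_v\psi(x_v(t))$ on $\prod I_e$, and let $h_z$ be its mean. By Lemma 2, $H_z\ge0$.

Let $\ell_r=\max(w,r^2)$. Call a function *additive* on a cell if it is a sum of functions of one coordinate there. Let $\Pi_r$ be the orthogonal projection onto the functions that are additive on each $r$-cell and constant on each $\ell_r$-cell. Its value at $x$ is the sum of the averages over the $d$ strips of width $\ell_r$ through $x$ in its $r$-cell, minus $d-1$ times the average over that cell. Thus $\Pi_r$ has norm less than $2d$ on $L^1$, and its range contains that of $\Pi_{2r}$.

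**Lemma 5** *We have $\theta\ge0$. For every power of two $r\in[\delta,1]$,*

$$r^d\sum_zh_z=O(\theta+r^2),\qquad\|\psi-\Pi_r\psi\|_1=O(\theta+\ell_r).$$

**Proof**

Let $\psi_j(y)$ be the mean of $\psi$ given $x^j=y$. Cutting a bin by $d$ hyperplanes gives $q$ boxes on which $\psi$ sums to at most 0. Averaging over all the hyperplanes but one gives $\psi_j(y)+\psi_j(1-y)\le0$. Hence $\theta\ge0$.

The other claims are trivial if $2ar\ge1$. Otherwise the cells $C_v(z)$ cover everything except the boundary boxes of type $v$, so

$$r^d\sum_zh_z=q\theta+\sum_{j,v}\int_{\Omega_j(v)}\psi_j+O(r^2).$$

Pairing corners that differ in coordinate $j$ shows that the middle sum is at most 0.

Every corner $u\ne0$ shares at most one edge with the corner $0$. Therefore $\psi(x)+\mathbb E[H_z\mid x_0(t)=x]$ is additive on $C_0(z)$. Its $L^1$ distance from $\psi$ there is $r^dh_z$.

Each remaining cell is within $O(r)$ of a facet $x^j\in\{0,1\}$. On such a cell, average $\psi$ over the coordinates other than $j$. By (B) in dimension $d-1$, the total error is $O(r^2)$.

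Finally, average the resulting approximation over $\ell_r$-cells. By (B) this adds $O(\ell_r)$ to the error, and it gives a function in the range of $\Pi_r$. The bound on the norm of $\Pi_r$ completes the proof. □

**Lemma 6** *If $\kappa$ is large enough, then w.h.p. $\mathrm{LP}\le(|R|+|Z|)/q+O(W)$.*

**Proof**

Let $X$ be the set of non-boundary labels of steps 1 and 2. Identify a set of labels with its density on $w$-cells, so that $\langle X,f\rangle=\int Xf$ is the sum of a step function $f$ over $X$. Write $\Pi=\Pi_\delta$ and $M=\delta/w$.

First work within one bucket. Let $H_e(t_e)\ge0$ be the mean of $H$ given the slab of width $w$ that contains $t_e$. Let $x\in R$ have type $v$. Whenever $x_v(t)=x$, the cells of the boxes $x_u(t)$ form a configuration with the cell of $x$ red. To see this, move the cuts at $v$ to the ends of their slabs. Averaging over $t$ gives

$$g'(x)-\tfrac1q\le\psi(x)+\mathbb E[H\mid x_v(t)=x]=\Pi\psi(x)+\sum_{e\ni v}H_e(t_e)-(d-1)h .$$

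The equality holds because the middle expression is additive, and so equals its projection. By Lemma 3,

$$\langle R,g'-1/q\rangle\le\langle R,\Pi\psi\rangle+O(QMh).$$

On a group, $\Pi\psi$ sums to $(|E|-1)h-\sum_eH_e(t_e)$. Let $N_*$ be the expected number of labels of $X$ of one type in the bucket. By (3) and Lemma 3, each slab is used by $N_*/M+O(Q)$ groups. Hence

$$\langle X-R,\Pi\psi\rangle=-N_*h+O(QMh)=\langle\mathbb EX,\Pi\psi\rangle+O(QMh).$$

Now sum over the buckets, using $QM=s_K\delta^d/q$ and Lemma 5. With $\Xi=X+Z-\mathbb E[X+Z]$, we get

$$\mathrm{LP}-\frac{|R|+|Z|}q\le-\kappa s_K\theta+O\big(s_K(\theta+w)\big)+\langle Z-\mathbb EZ,\psi-\Pi\psi\rangle+\langle\Xi,\Pi\psi\rangle.\tag8$$

Since $s_Kw^d=\Theta(\log^2n)$, w.h.p. $|Z-\mathbb EZ|\le s_K$ everywhere. So the third term is $O(s_K(\theta+w))$ by Lemma 5.

For the last term, Poisson tail bounds for the strips give, w.h.p., $\|\Pi_r\Xi\|_\infty=O(\lambda_r)$, where $\lambda_r=\sqrt{n/(\ell_rr^{d-1})}\,\log n$. Therefore

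$$\langle\Xi,\Pi\psi\rangle=\langle\Pi_1\Xi,\Pi_1\psi\rangle+\sum_{\delta\le r<1}\langle\Pi_r\Xi,\Pi_r\psi-\Pi_{2r}\psi\rangle\le\sum_{\delta\le r\le1}O\big(\lambda_r(\theta+\ell_r)\big).$$

For $d\ge3$, both $\lambda_r$ and $\lambda_r\ell_r$ are nonincreasing in $r$. By (3), $\lambda_\delta\log n=o(s_K)$. So the last term is also $O(s_K(\theta+w))$.

For large $n$, the constants in these three bounds do not depend on $\kappa$. If $\kappa$ exceeds their sum, the right side of (8) is at most $O(s_Kw)=O(W)$. □

**Lemma 7** *The expected waste of* `SkewPacking` *is $O(W\log^2n)$.*

**Proof**

It remains to pack the boundary labels. Let $n'$ be the mean number of items in steps 1 and 2. For each $j$, the labels with $x^j\in\Omega_j(v)$ form two streams, with $x^j$ near 1 or near 0. Each stream has Poisson length with mean $a\delta n'$, and its other $d-1$ sides are independent and uniform. A label in several streams is packed in one and is a placeholder in the others. There are $O(W)$ such labels on average.

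Pack each stream by (2) in dimension $d-1$, planning for its mean length and giving surplus labels their own bins. Since $(n\delta)^{1-1/(d-1)}\le W$, this uses $2a\delta n'/q+O(W\log^2n)$ bins of dimension $d-1$. For a stream near 1, each of these becomes a bin. For a stream near 0, each is a layer of thickness $2a\delta$, and the layers stack into $O(W\log^2n)$ bins.

Thus the boundary labels cost $1/q$ of a bin each, plus $O(W\log^2n)$ in all. The same holds for the other labels by Lemmas 4 and 6, since a group has $q$ members.

Wrapped items cost $O(W)$ per round and in steps 1 and 3. Lemma 1 adds $O(s_K^{1-1/d}\log^2n)=O(W\log^2n)$. If one of the high-probability events fails, we still use at most one bin per item. □

## 5 Closed-end bin-packing

We now prove the lower bound. Put $\gamma=1/(10dq(q+1))$ and let $\omega\to0$. Call a bin *tight* if it holds exactly $q$ items, all their sides lie in $[\gamma,1-\gamma]$, and it wastes at most $\omega$.

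**Lemma 8** *With probability $1-o(1)$, every packing of $n$ items with waste at most $\gamma n\omega$ has at least $n/(2q)$ tight bins. For every tight bin there are cuts $t$ such that its items are $x_v(t)+O(\omega)$, $v\in V$, and*

$$|t_e-t_{e'}|\,|t_f-t_{f'}|=O(\omega)\tag9$$

*for every square with pairs of opposite sides $e,e'$ and $f,f'$.*

**Proof**

With probability $1-o(1)$, the total volume is $n/q+o(n)$, and at most $3d\gamma n$ items have a side outside $[\gamma,1-\gamma]$. Then at least $n/q-5d\gamma n$ bins avoid these items and waste at most $\omega$.

In such a bin, each of the $q$ corner cubes of side $\gamma/3$ meets an item, and no item meets two of them. So the bin holds at least $q$ items. As there are only $n$ items, at most $5qd\gamma n$ of these bins hold more. This proves the first claim.

In a tight bin, exactly one item meets each corner cube. It is therefore within $O(\omega)$ of the $d$ walls at that corner. Take an edge or a square of the bin, and consider the prism of points within $\gamma/3$ of it in each transverse coordinate. Only the items at its corners meet this prism, and each fills a fraction $1-O(\omega)$ of the cross-section. Hence their lengths along the edge, or their areas on the square, sum to $1+O(\omega)$.

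For edges, this lets us read $t_e$ from either end, to within $O(\omega)$. For a square, the four areas sum to $1\pm(t_e-t_{e'})(t_f-t_{f'})+O(\omega)$, which gives (9). □

To use (9), we expose the cuts in a suitable order. A *schedule* for $J\subseteq V$ is an ordered partition of its inner edges into blocks. Any two edges in one block must be adjacent, and each of the other two sides of their square must be non-inner or lie in an earlier block. Let $\tau(J)$ be the least number of one-edge blocks in a schedule, and put

$$\mathrm{ex}(J)=2\tau(J)+d-\partial J .$$

**Lemma 9** *Let $d\ge3$ and $\emptyset\ne J\ne V$. Then $\mathrm{ex}(J)\le0$, except possibly in two cases:*

* *$d=3$ and $J$ or its complement is an edge, in which case $\mathrm{ex}(J)\le1$;*
* *$d\in\{3,4\}$ and $J$ is a facet.*

**Proof**

Put $S=V\setminus J$. The *distance schedule* from a corner $o$ visits the vertices of $J$ by increasing distance from $o$. Each contributes the block of its inner edges that lead towards $o$. For a facet containing $o$, it gives $\tau\le d-1$.

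Suppose that some $o\in S$ has all its neighbours in $J$. A vertex with a one-edge block is then at distance at least 3 from $o$, so at least two of its edges towards $o$ leave $J$. Counting also the $d$ edges at $o$, we get $\partial J\ge2\tau(J)+d$. We may therefore assume that $S$ has no isolated vertex. We may also assume $|J|\ge2$.

Let $d=3$. If $|J|\le4$ and $J$ is not a square, any two adjacent inner edges may form a block. So $\tau+\mathrm{in}$ is at most 2 for $|J|\le3$ and at most 4 for $|J|=4$. The claim follows from $\mathrm{ex}=2(\tau+\mathrm{in})-3(|J|-1)$.

If $S$ is an edge, $J$ consists of parallel paths $u_1u_2u_3$ and $u_1'u_2'u_3'$. We use the schedule

$$\{u_1u_2,\,u_2u_3\},\quad\{u_1u_1'\},\quad\{u_1'u_2',\,u_2u_2'\},\quad\{u_2'u_3',\,u_3u_3'\},\tag{10}$$

which gives $\mathrm{ex}\le1$. If $S$ is a path on three vertices, delete $u_3'$ and the last block. Then $\partial J=5$ and $\mathrm{ex}\le0$.

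Now let $d=p+1\ge4$. In some direction both facets meet both $J$ and $S$. Otherwise we could choose in each direction a facet inside $J$ or inside $S$. These facets intersect pairwise and cover all corners but one, so $|J|=1$ or $|S|=1$.

Let $J_0,J_1\subset\{0,1\}^p$ be the parts of $J$ in these two facets. Schedule $J_0$ optimally. Then follow the distance schedule of $J_1$ from a uniformly random corner, adding to each vertex's block its edge to $J_0$, if it has one. This is a schedule for $J$.

If $v\in J_1$ has $l_v$ neighbours in $J_1$, its block has one edge with probability $2^{-l_v}$ when $v\in J_0$, and $l_v2^{-l_v}\le1/2$ otherwise. Since $\partial J=\partial J_0+\partial J_1+|J_0\triangle J_1|$,

$$\mathrm{ex}(J)\le\mathrm{ex}(J_0)+1-|J_0\setminus J_1|-y,\qquad y=\sum_{v\in J_1}\big(p-l_v-2^{1-l_v}\big).\tag{11}$$

We check that $y>0$.

* For $p\ge4$, the terms with $l_v=p$ total more than $-2$. Each other term is at least $(p-l_v)/2$, so these total at least $\partial J_1/2\ge2$.
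* For $p=3$, at most four terms equal $-1/4$, and the others are at least $1/2$. If there is a negative term, 3-connectivity gives at least three positive ones.

By integrality, $\mathrm{ex}(J)\le\mathrm{ex}(J_0)$. If one of the two parts is not a facet of $\{0,1\}^p$, call it $J_0$. Induction gives $\mathrm{ex}(J)\le0$; for $d=4$ we use that $\mathrm{ex}(J)$ is even.

If both parts are facets, (11) gives $\mathrm{ex}(J)\le3p+1-2^p-|J_0\setminus J_1|$. This is at most 0 unless $p=3$ and $J_0=J_1$, and then $J$ is a facet. □

**Lemma 10** *Let $d\ge3$. There is a constant $C$ with the following property. Let $k\le m$ and $\omega\le\epsilon(m,k)/\log^Cm$. For any algorithm with lookahead $k$ and any fixed interval of at most $m$ items, the expected number of tight bins filled entirely from this interval is $o(m)$, uniformly as $m\to\infty$.*

**Proof**

We may assume $k\ge m^{3/4}$ and $\omega=\epsilon/\log^Cm$, where $\epsilon=\epsilon(m,k)$. Write $m=\epsilon^{\nu-d}$ and $k=\epsilon^{\mu-d}$. Then

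$$0\le\nu\le\mu,\qquad\nu+(q-2)\mu=d(q-2)/4.\tag{12}$$

List the items of a tight bin in order of arrival. Take the longest final run in which consecutive positions differ by less than $k$. Let $J$ be its set of corners, and put $S=V\setminus J$.

Suppose that $S\ne\emptyset$ and that the run starts at position $i$. The items of $S$ were packed before item $i$ came into view. So they are the contents of one of at most $m$ bins, determined independently of the items from $i$ on. There are $O(m^2k^{|J|-1})$ choices of positions, bin and corners. For each choice, the cuts on all non-inner edges are known from $S$.

If $S=\emptyset$, move the first item into $S$. The same count applies, with an arbitrary earlier item of the interval in place of the bin.

Say that $l$ unknown cuts have *freedom* $h$ if they are confined to a set of volume $\omega^{l-h}\log^{O(1)}m$. All other sides of the items are fixed to within $O(\omega)$ by the cuts. So random items at $J$ fit with probability at most $\omega^{d|J|-h}\log^{O(1)}m$.

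Expose the inner cuts by a schedule. In a block of $l\ge2$ edges, (9) confines each pair of cuts to a set of area $O(\omega\log m)$. By the Loomis–Whitney inequality [11], the $(l-1)$-th power of an $l$-dimensional volume is at most the product of the areas of its two-dimensional coordinate projections. So the block has freedom $l/2$. A one-edge block has freedom 1.

If $\mathrm{ex}(J)\le0$, the total freedom is $(\mathrm{in}(J)+\tau(J))/2\le d(|J|-1)/4$. By (12), the expected number of bins with this $J$ is at most

$$m\,\epsilon^{\nu+(\mu-d/4)(|J|-1)}(\log m)^{O(1)-C}=m\,\epsilon^{\nu\left(1-\frac{|J|-1}{q-2}\right)}(\log m)^{O(1)-C}.$$

Since $|J|\le q-1$, this is $o(m)$ for large $C$.

For the exceptional $J$ we use three counts together. Let $h_1$ be the freedom of the inner cuts given $S$. Let $h_2$ be the freedom of all cuts touching $J$, given nothing. When $|S|=2$, let $h_3$ be the freedom of the cuts touching $S$. Counting completions, runs alone, and pairs alone bounds the expected number of bins by $m\epsilon^{e_i}\log^{O(1)}m$, where

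$$e_1=\nu+(|J|-1)\mu-h_1,\qquad e_2=d+(|J|-1)\mu-h_2,\qquad e_3=d+\nu-h_3 .$$

The *gap* of opposite sides $f,f'$ of a square is $\max(|t_f-t_{f'}|,\omega)$. Fix all gaps to within constant factors, which makes $\log^{O(1)}m$ classes. If a gap is $\omega^\alpha$, then $t_{f'}$ has freedom $1-\alpha$ given $t_f$. By (9), either of the other two cuts of the square has freedom $\alpha$ given its opposite.

Suppose that $d=3$ and $J$ or $S$ is an edge. The four edges leaving it form two parallel pairs. Let $\omega^\alpha$ be the larger of their gaps. These four cuts have freedom $4-2\alpha$. When $S$ is the edge, use (10) with its single edge in the square of the larger gap. This gives the first two rows of the table below.

Suppose that $J$ is a facet. Give each inner edge the exponent of the gap between the edges leaving $J$ at its ends. Choose $o\in J$ whose inner edges have the least sum $\alpha$ of exponents, and use the distance schedule from $o$. Given $S$, its single edges have total freedom $\alpha$. A uniform spanning tree of $J$ contains all inner edges equally often, so some spanning tree has exponent sum at least $(|J|-1)\alpha/(d-1)$. Hence the cuts leaving $J$ have freedom $|J|-(|J|-1)\alpha/(d-1)$. This gives the last two rows.

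| Case | $h_1$ | $h_2$ | $h_3$ | Consequence of (12) |
|---|---|---|---|---|
| $d=3$, $J$ an edge | $\alpha$ | $5-2\alpha$ | | $4e_1+2e_2\ge\frac12$ |
| $d=3$, $S$ an edge | $3+\alpha$ | $8-2\alpha$ | $5-2\alpha$ | $22e_1+8e_2+3e_3\ge\frac12$ |
| $d=3$, $J$ a facet | $1+\alpha$ | $7-\frac32\alpha$ | | $6e_1+4e_2\ge\frac12$ |
| $d=4$, $J$ a facet | $\frac92+\alpha$ | $\frac{31}2-\frac73\alpha$ | | $7e_1+3e_2\ge4$ |

In every class some $e_i$ is at least $1/66$. So the exceptional classes also contribute $o(m)$. □

Take $m=n$ and $\omega=\epsilon(n,k)/\log^Cn$. By Lemmas 8 and 10, every algorithm wastes more than $\gamma n\omega$ with probability $1-o(1)$. Together with (2) and Lemma 7, this proves the closed-end result.

**Theorem 1** *For fixed $d\ge3$ and all $1\le k\le n$, the least expected waste of closed-end packing of $n$ uniform items with lookahead $k$ is within a factor $(\log n)^{O(1)}$ of $n\,\epsilon(n,k)$.*

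## 6 Open-end bin-packing

Put

$$W_1=n^{\frac d{d+1}},\qquad W_2=(n^ck^{2-q})^{\frac1{c+1}},\qquad W_3=nk^{-\frac{q-1}c},\qquad W^*=\min_iW_i .$$

Run the closed-end algorithm on consecutive blocks of $B$ items. An unfinished block wastes at most $B$. Up to logarithmic factors, $B=\lceil W_1\rceil$ gives waste $W_1$ without lookahead, and $B=\lceil W_2\rceil$ gives $W_2$ if $W_2\ge k$. If $W_2<k$, then $W_3<W_2$. Blocks of $k$ items, including a shorter last one, can be packed off-line, and this gives $W_3$ by Theorem 1. So $W^*$ is attained up to a power of $\log n$.

For the converse, put $B=\max(k,W^*)$. The definitions give $n\epsilon(B,k)\ge W^*$ and $B\ge\sqrt n$. Lemma 10 therefore applies with

$$m=\min(n,\lfloor B\log n\rfloor),\qquad\omega=\frac{W^*}{n\log^{C+1}n}.$$

Let $f(N)$ be the expected waste of an algorithm on lists of length $N$. Suppose that the mean $\bar f$ of $f$ is at most $W^*/\log^{C+2}n$. Choose $N\ge n/2$ with $f(N)\le2\bar f$. By Lemma 8 and Markov's inequality, the run on $N$ items has $\Omega(n)$ tight bins on average.

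For $i\le N-k$, the first $i$ items are packed exactly as in a list of length $i+k$. The expected empty space at that moment is therefore at most $f(i+k)+k$. A tight bin with items on both sides of time $i$ contributes at least $\gamma^d$ to this space. For $i>N-k$ there are at most $k$ such bins.

If $m<n$, cut the list every $m$ items, with a random offset. The expected number of tight bins that cross a cut is $O(n(\bar f+k)/m)=O(n/\log n)$. If $m=n$, make no cuts. By Lemma 10, the tight bins inside the pieces number $o(n)$ on average. This contradiction proves the open-end result.

**Theorem 2** *For fixed $d\ge3$ and all $1\le k\le n$, the least expected waste of open-end packing of uniform items with lookahead $k$ is within a factor $(\log n)^{O(1)}$ of $\min\{W_1,W_2,W_3\}$.*

## 7 Remarks

The threshold can be read from the identity

$$nk^{q-2}\epsilon^c=(n\epsilon^d)\,(k\epsilon^{3d/4})^{q-2}.$$

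The last factor counts the ways to extend an item, within a batch, to $q-1$ items that fit one another to precision $\epsilon$. The first counts the stock items that fit the remaining corner. At the on-line precision $\epsilon=n^{-1/d}$, the product exceeds 1 exactly when $k>n^{3/4}$.

Our results leave the power of $\log n$ undetermined, and they do not cover $d=2$. `HashPacking` runs in linear time, and we do not know whether the rates above can be attained as quickly.

## References

[1] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[2] E.-C. Chang, W. Wang, and M. S. Kankanhalli. Multidimensional on-line bin-packing: An algorithm and its average-case analysis. *Information Processing Letters*, 48:121–125, 1993.

[3] S. Ehard, S. Glock, and F. Joos. Pseudorandom hypergraph matchings. *Combinatorics, Probability and Computing*, 29:868–885, 2020.

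[4] F. Eisenbrand, D. Pálvölgyi, and T. Rothvoß. Bin packing via discrepancy of permutations. *ACM Transactions on Algorithms*, 9(3), 2013.

[5] E. F. Grove. Online bin packing with lookahead. *SODA 95*, pages 430–436, 1995.

[6] A. Gupta, G. Guruganesh, B. Peng, and D. Wajc. Stochastic online metric matching. *ICALP 2019*, 2019.

[7] Y. Kanoria. Dynamic spatial matching. arXiv:2105.07329, 2021.

[8] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica*, 2:113–129, 1987.

[9] R. M. Karp, M. Luby, and A. Marchetti-Spaccamela. A probabilistic analysis of multidimensional bin packing problems. *STOC 84*, pages 289–298, 1984.

[10] J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 20:417–434, 2000.

[11] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, 55:961–962, 1949.

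[12] W. T. Rhee and M. Talagrand. On line bin packing with items of random size. *Mathematics of Operations Research*, 18:438–445, 1993.

[13] P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6(2):179–200, 1986.
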